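# A Trichotomy for Robust Unconstrained and Knapsack Problems under Sparsely Correlated Budgeted-Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Budgeted-ellipsoidal uncertainty, introduced by Kurtz, puts a budget on the axes of an ellipsoid. With a fixed budget, the robust unconstrained binary problem is easy without correlations and *NP*-hard with arbitrary ones. We ask which patterns of correlation can be allowed, and we answer this for every subgraph-closed class of correlation graphs. The answer is the same for the unconstrained problem and the knapsack problem, and for the discrete and the convex budget. We assume that the correlation matrix has distinct eigenvalues and allow an additive error $1/B$, where $B$ bounds the dimension and the numerical data. If the connected components have bounded size, time polynomial in $B$ suffices. If they have unbounded size but bounded vertex cover number, time $\exp(O(\log^3B))$ suffices, and time $\exp(\log^{2-o(1)}B)$ is necessary under the Exponential Time Hypothesis. In all other cases the problem is strongly *NP*-hard. The lower bounds hold for every fixed budget and for budgets up to $n-n^{\varepsilon}$. In particular the problem is strongly *NP*-hard for tridiagonal matrices, although without the budget it is solvable in time polynomial in $B$ for bounded treewidth.

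**Keywords** Robust Optimization · Budgeted-Ellipsoidal Uncertainty · Correlation Graph · Factor Model · Complexity

## 1 Introduction

A combinatorial problem with uncertain costs is given by a feasible set $X\subseteq\{0,1\}^n$ and a set $U\subset\mathbb R^n$ of possible cost vectors. Its robust counterpart is

$$\min_{x\in X}\max_{c\in U}c^\top x. \tag{1}$$

Overviews of the complexity of such problems are given in [5,17]. Two standard choices for $U$ are ellipsoids [2], which can express correlations, and budgeted sets [3], which limit the number of simultaneous deviations.

Kurtz [15] combined the two by imposing a budget $\Gamma$ on the axes of an ellipsoid. His complexity results concern two extreme cases. If the matrix $\Sigma$ of the ellipsoid is diagonal and $\Gamma$ is fixed, then (1) is solvable in polynomial time for several problems, including the unconstrained problem $X=\{0,1\}^n$. For arbitrary $\Sigma$, the unconstrained problem is *NP*-hard for fixed $\Gamma$. In the discrete variant it is strongly *NP*-hard for fixed $n-\Gamma$.

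Many models lie between these extremes. Costs may interact only with those of neighbouring time periods, or only with a few common drivers. Such patterns are recorded by the *correlation graph*, which has an edge $ij$ whenever $\Sigma_{ij}\neq0$. We ask: **for which correlation graphs does the budgeted-ellipsoidal problem remain tractable?** We are not aware of earlier work on this question.

Experience with related problems suggests two answers. Bounded treewidth permits dynamic programming for binary and polynomial optimization [6,4], and the same holds for ellipsoids without a budget (Proposition 1). Factor models are the other commonly exploited structure; see [9] for a recent study of the one-factor case in portfolio selection. The budget, however, refers to the eigenvectors of $\Sigma$, and these are usually dense even if $\Sigma$ is sparse.

We show that bounded treewidth no longer helps, while factor models remain solvable in quasi-polynomial time. For the unconstrained problem and the knapsack problem this leads to a classification of all subgraph-closed graph classes into three types (Theorem 1). The obstructions are three families of trees. Paths and subdivided stars cause strong *NP*-hardness. Stars force quasi-polynomial time under the Exponential Time Hypothesis (ETH). Throughout, $\Sigma$ has distinct eigenvalues, and running times are measured in the magnitude of the data and the inverse of the additive error.

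Several ingredients are classical. Our algorithm combines list trimming [12] with dynamic programming across separations of small rank, as in [7]. The low-rank approximation is that of the fast multipole method [10], which was applied to eigenvector matrices in [11]; see also [1]. The reductions use first-order perturbation theory [14], the eigenvector formula for arrowhead matrices [16], and the representation of truth values by residues modulo primes [20].

Section 2 defines the problem and states the classification. Section 3 proves hardness for paths and subdivided stars, and Section 4 proves the lower bound for stars. Section 5 contains the algorithm and completes the proof.

## 2 Budgeted-Ellipsoidal Uncertainty and Correlation Graphs

Consider the ellipsoid $E=\{c\mid(c-c_0)^\top\Sigma(c-c_0)\le1\}$ with $\Sigma$ positive definite. Let $\lambda_i$ be the eigenvalues of $\Sigma$, let $v_i$ be orthonormal eigenvectors (the *axes*), and let $l_i=\lambda_i^{-1/2}$ be the axis lengths. Then $E$ consists of the vectors $c_0+\sum_i\mu_iv_i$ with $\sum_i\mu_i^2/l_i^2\le1$.

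Let $\Gamma\in\{1,\dots,n\}$. The discrete set $E^d_\Gamma$ additionally requires that at most $\Gamma$ of the $\mu_i$ are nonzero. The convex set $E^c_\Gamma$ requires $\sum_i|\mu_i|\le\Gamma$ instead. By the proofs of Lemmas 1 and 2 in [15], the objective of (1) at any $x\in\mathbb R^n$ equals $c_0^\top x+h(x)$, where $h$ is, respectively,

$$h^d(x)=\max_{|I|=\Gamma}\sqrt{\sum_{i\in I}(l_iv_i^\top x)^2},\qquad h^c(x)=\min_{\theta\ge0}\ \Gamma\theta+\sqrt{\sum_{i}l_i^2\,(|v_i^\top x|-\theta)_+^2}. \tag{2}$$

We always assume that **the eigenvalues of $\Sigma$ are distinct**. Otherwise $\Sigma$ does not determine the axes. For example, $\Sigma=I$ admits every orthonormal basis.

The values (2) are irrational in general, so we use the following convention. An instance contains an integer $B\ge\max\{n,2\}$ such that

- $B\Sigma$ and $Bc_0$ are integral,
- $\|c_0\|_\infty\le B$ and $1/B\le\lambda_i\le B$ for all $i$.

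To *solve* the instance means to find $x\in X$ whose value exceeds the optimum by at most $1/B$. Higher accuracy can be requested by replacing $B$ with a multiple. *Strongly NP-hard* means *NP*-hard with $B$ written in unary. In the knapsack problem, $X=\{x\in\{0,1\}^n\mid w^\top x\le w_0\}$ with $w\in\{0,\dots,B\}^n$ and $w_0\geq 0$. The unconstrained problem is the case $w=0$.

For a symmetric matrix $A$, let $G(A)$ be the graph with an edge $ij$ for each nonzero off-diagonal entry $A_{ij}$. A *spider* is a star in which every edge is subdivided once. A *budget function* is a polynomial-time computable function $\Gamma(n)$ such that $1\le\Gamma(n)\le n-n^\varepsilon$ for some fixed $\varepsilon>0$ and all large $n$. Constants and $\lceil0.1n\rceil$ are examples. Norms without a subscript are Euclidean or spectral.

**Theorem 1** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Consider Problem (1) for the unconstrained problem or the knapsack problem, with $U=E^d_\Gamma$ or $U=E^c_\Gamma$, restricted to instances with $G(\Sigma)\in\mathcal G$.*

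*(a) If the connected graphs in $\mathcal G$ have bounded size, the problem can be solved in time $B^{O(1)}$.*

*(b) If they have unbounded size but bounded vertex cover number, it can be solved in time $\exp(O(\log^3B))$. Unless ETH fails, it cannot be solved in time $\exp\big(o((\log B/\log\log B)^2)\big)$.*

*(c) If they have unbounded vertex cover number, it is strongly NP-hard.*

*The algorithms accept $\Gamma$ as part of the input. The lower bounds hold with $\Gamma=\Gamma(n)$ for every budget function.*

The next lemma reduces the lower bounds to three families of trees.

**Lemma 1** *In case (b), $\mathcal G$ contains all stars. In case (c), it contains all paths or all spiders.*

*Proof* A connected graph with $n\geq 2$ vertices and a vertex cover of size $k$ has a vertex of degree at least $(n-k)/k$. This proves the first claim.

For the second, suppose that $\mathcal G$ contains neither the path with $k$ vertices nor the spider with $k$ legs. Take a depth-first search tree of a connected graph in $\mathcal G$. Every edge joins an ancestor to a descendant, so the vertices that have children form a vertex cover [18]. The tree has fewer than $k$ levels, and each vertex has fewer than $k$ children that have children themselves. Hence the cover has at most $k^k$ vertices. ∎

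Without the budget, none of these trees causes difficulties. The following standard argument is included for comparison.

**Proposition 1** *If $U=E$ and $G(\Sigma)$ has bounded treewidth, the unconstrained problem and the knapsack problem can be solved in time $B^{O(1)}$.*

*Proof* The objective is $c_0^\top x+\sqrt{x^\top\Sigma^{-1}x}$. Consider pairs of $x\in X$ and $y\in B^{-8}\mathbb Z^n$ with $\|y\|_\infty\le B^2$ and $\|\Sigma y-x\|_\infty\le B^{-6}$. Every $x$ occurs in such a pair, as one sees by rounding $\Sigma^{-1}x$. Every pair satisfies $|x^\top y-x^\top\Sigma^{-1}x|\le B^{-4}$. So it suffices to minimize $c_0^\top x+\sqrt{(x^\top y)_+}$ over all pairs.

We do this by dynamic programming on a tree decomposition. A state stores $x_j$, $y_j$ and a partial sum of $(\Sigma y)_j$ for each $j$ in the bag, together with partial sums of $x^\top y$ and $w^\top x$. Each of these boundedly many numbers takes $B^{O(1)}$ values. ∎

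## 3 Paths and Spiders

All reductions start from positive 1-in-3 satisfiability. A formula $\varphi$ consists of clauses with three distinct variables each, and exactly one variable of each clause has to be 1. Let $N$ be the number of variables plus the number of clauses. The problem is *NP*-complete by a linear-size reduction from 3-SAT [19]. By the sparsification lemma [13], it cannot be solved in time $2^{o(N)}$ unless ETH fails.

The idea of the reductions is to let a few axes dominate all others, and to make the values of $x$ on these axes equal exactly when $x$ describes a satisfying assignment.

**Definition 1** An *encoding* of $\varphi$ consists of a symmetric matrix $A\in\mathbb R^{n\times n}$, orthonormal vectors $u_1,\dots,u_m$, a set $C\subseteq\{0,1\}^n$ obtained by fixing some variables, and numbers $H\ge1$ and $\gamma,\sigma\in(0,1]$. With $y_i(x):=u_i^\top x$ and $\zeta:=\gamma/(100n^2)$, we require the following.

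- **(E1)** For each $i$, every symmetric $A'$ with $\|A'-A\|\le\sigma$ has a unit eigenvector within distance $\zeta$ of $u_i$.
- **(E2)** For all $x\in C$ and all $i$, we have $y_i(x)\ge1+\operatorname{dist}(x,\operatorname{span}\{u_1,\dots,u_m\})$.
- **(E3)** If $\varphi$ is satisfiable, some $x\in C$ has $|y_i(x)-H|\le\zeta$ for all $i$. Otherwise every $x\in C$ has $\max_iy_i(x)-\min_iy_i(x)\ge\gamma$.

The *size* of the encoding is $M=\max\{n,\|A\|,H,1/\gamma,1/\sigma\}$.

The real numbers in our encodings come from square roots, trigonometric functions, eigenvectors of well-separated eigenvalues and well-conditioned linear systems. They can be computed to any accuracy $M^{-O(1)}$ in time $M^{O(1)}$, and we assume this from now on.

**Lemma 2** *Fix a budget function and one of the two variants. From an encoding of size $M$ one can construct, in time $M^{O(1)}$, an unconstrained instance with $B=M^{O(1)}$ such that any solution decides $\varphi$. Its correlation graph is a subgraph of $G(A)$ together with isolated vertices.*

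*Proof* We first make the data rational. Let $Q=\lceil2n/\sigma\rceil$. Round the entries of $A$ symmetrically to multiples of $1/Q$, keeping the zeros, and add $t\cdot\operatorname{diag}(1,\dots,n)$. The discriminant of the characteristic polynomial has degree exactly $n(n-1)$ in $t$. Hence one of the values $t=k/(Qn^3)$ with $1\le k\le n^2$ gives a matrix $A'$ with distinct eigenvalues, and $\|A'-A\|\le\sigma$.

Put $\Sigma=I+\tau A'$ with $1/\tau=\lceil(M+1)/\zeta\rceil$. Then $|l_k-1|\le\zeta$ for all $k$. By (E1) we can number and orient the axes so that $\|v_i-u_i\|\le\zeta$ for $i\le m$.

Let $x\in C$, and let $d$ be the distance in (E2). For $i\le m$, the number $l_i|v_i^\top x|$ is within $2\zeta\sqrt n$ of $y_i(x)$. For $k>m$ we have $|v_k^\top u_i|\le\zeta$ for all $i\le m$, and therefore $l_k|v_k^\top x|\le d+2\zeta n$. By (E2), the number $\mu(x):=\max_{k\le n}l_k|v_k^\top x|$ satisfies

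$$\big|\mu(x)-\max_iy_i(x)\big|\le2\zeta\sqrt n. \tag{3}$$

Next we adjust the budget. Choose $n'=n^{O(1)}$ such that $\Gamma:=\Gamma(n')\le n'-n$. Add $n'-n$ uncorrelated variables with diagonal entries $j/(4nn')$, $j=1,\dots,n'-n$. All eigenvalues remain distinct, and the new axes have length at least $2\sqrt n$.

- In the discrete variant, extend $C$ by fixing $\Gamma-1$ new variables to 1 and the others to 0. Let $\Lambda$ be the sum of the squared lengths of those fixed to 1. On $C$ we have $h^d(x)=\Phi(\mu(x))$ with $\Phi(t)=\sqrt{\Lambda+t^2}$.
- In the convex variant, fix all new variables to 0 and divide $\Sigma$ by $4\Gamma^2$. All lengths are now at least $\Gamma$, so the ellipsoid constraint is redundant. On $C$ we have $h^c(x)=\Phi(\mu(x))$ with $\Phi(t)=\Gamma t$, where $\mu$ is now defined with all $l_k$ replaced by 1. Estimate (3) remains valid.

In both cases $\Phi$ is convex and increasing on $[0,\infty)$. The number $\kappa:=\Phi'(H)$ and its inverse are at most $M^{O(1)}$, and $\Phi'\le2\kappa$ on $[0,2H]$.

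Let $c'$ be zero on the new variables. On the old variables, obtain $c'$ by rounding the entries of $-\frac{\kappa}{m}\sum_iu_i$ to a common rational grid, with error at most $\kappa\zeta$. Put $z_0=\Phi(H)-\kappa H$. If $\varphi$ is satisfiable, the point from (E3) has $\mu(x)\le H+3\zeta\sqrt n$, so

$$c'^\top x+h(x)\le z_0+8\kappa\zeta n.$$

Otherwise the tangent inequality for $\Phi$ at $H$ shows that every $x\in C$ satisfies

$$c'^\top x+h(x)\ge z_0+\kappa\Big(\max_iy_i(x)-\frac1m\sum_iy_i(x)-3\zeta n\Big)\ge z_0+\kappa\Big(\frac\gamma n-3\zeta n\Big)=z_0+97\kappa\zeta n.$$

Finally we enforce $x\in C$. Flipping one variable changes $c'^\top x+h(x)$ by at most some integer $L=M^{O(1)}$. Define $c_0$ by adding $L+1$ to the entries of $c'$ whose variables are fixed to 0, and subtracting $L+1$ from those fixed to 1. On $C$ this shifts the objective by a constant, and every point outside $C$ can be improved by at least 1.

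Choose a valid $B=M^{O(1)}$ with $1/B\le\kappa\zeta$. Every solution then lies in $C$, and its value distinguishes the two cases. ∎

We verify (E1) with a quantitative form of first-order perturbation theory.

**Lemma 3** *Let $A_0,A_1\in\mathbb R^{n\times n}$ be symmetric with $\|A_1\|\le1$, and let $0<g\le1$. Let $\alpha$ be an eigenvalue of $A_0$ at distance at least $g$ from its other eigenvalues, and let $P$ be the projection onto its eigenspace. Suppose that a unit vector $u$ in this eigenspace satisfies $PA_1u=0$, and that $\|PA_1w\|\ge g\|w\|$ for all $w\perp u$ in the eigenspace.*

*If $0<\eta\le g^2/(10\sqrt n)$, then every symmetric $A'$ with $\|A'-A_0-\eta A_1\|\le\eta^2$ has a unit eigenvector within distance $20\eta/g^2$ of $u$.*

*Proof* Write $A'=A_0+\eta(A_1+F)$ with $\|F\|\le\eta$. Choose a unit eigenvector $v$ of $A'$ with $u^\top v\ge n^{-1/2}$, and denote its eigenvalue by $\alpha+\eta\mu$. Then

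$$(A_0-\alpha-\eta\mu)v=-\eta(A_1+F)v.$$

Multiplying by $u^\top$ gives $|\eta\mu|\le2\eta\sqrt n\le g/2$. Applying $I-P$ then gives $\|v-Pv\|\le4\eta/g$, and applying $P$ gives $\|(PA_1-\mu)Pv\|\le5\eta/g$.

Write $Pv=(u^\top v)u+w$. The vector $(PA_1-\mu)Pv$ is the sum of the orthogonal vectors $-\mu(u^\top v)u$ and $PA_1w-\mu w$. The first yields $|\mu|\le5\eta\sqrt n/g\le g/2$, and the second then yields $\|w\|\le10\eta/g^2$. So the component of $v$ orthogonal to $u$ has norm at most $14\eta/g^2$. Since $u^\top v>0$, the distance $\|v-u\|$ is at most $\sqrt2$ times this norm. ∎

Taking $A_1=0$ gives a familiar consequence. If a simple eigenvalue has distance at least $g$ from the others and $0<\epsilon\le1$, then a symmetric perturbation of norm at most $\epsilon^2g^4/(400n)$ moves its unit eigenvector by at most $\epsilon$.

### 3.1 Paths

**Proposition 2** *Every formula has an encoding of size $N^{O(1)}$ with a tridiagonal matrix $A$.*

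*Proof* We join many copies of one tridiagonal block by weak links. Each eigenvalue of the block then carries one equation along the whole path.

Write $\varphi$ as a system $Wz=t$ in $z\in\{0,1\}^p$, with one row for each clause and one extra row $0=0$. Let $m$ be the number of rows and $W_i$ the $i$-th row. Put $T=50m(p+1)$ and $q=3p+2+T$, and define

$$a_i=(\mathbf 1+W_i,\ \ 2\cdot\mathbf 1-W_i,\ \ 2-t_i,\ \ 1+t_i,\ \ \mathbf 1_{p+T})\in\{1,2\}^q.$$

All these vectors have norm $\nu=\sqrt{6p+5+T}$.

Let $J$ be the symmetric tridiagonal $m\times m$ matrix with zero diagonal and off-diagonal entries $\sqrt2,1,\dots,1$, indexed from 0. With $\theta_i=(2i-1)\pi/(2m)$, it has the orthonormal eigenvectors

$$\phi_i=m^{-1/2}\big(1,\sqrt2\cos\theta_i,\dots,\sqrt2\cos(m-1)\theta_i\big),\qquad i=1,\dots,m.$$

Its eigenvalues $2\cos\theta_i$ are at least $8/m^2$ apart. Set $n=qm$, $A_0=I_q\otimes J$ and $u_i=\nu^{-1}a_i\otimes\phi_i$. Let $C$ consist of the vectors

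$$x=\xi\otimes e_0,\qquad\xi=(z,\ \mathbf 0_p,\ 1,\ 0,\ z',\ \mathbf 1_T),\qquad z,z'\in\{0,1\}^p.$$

For these vectors,

$$y_i(x)=\frac{T+2+\mathbf 1^\top(z+z')+(Wz-t)_i}{\nu\sqrt m}.$$

Thus (E3) holds with $\gamma=1/(\nu\sqrt m)$ and $H=(T+2+p)\gamma$. For a satisfying $z$, take $z'=\mathbf 1-z$. For any other $z$, compare a violated row with the row $0=0$.

Since $x=m^{-1/2}\sum_i\xi\otimes\phi_i$, the squared distance in (E2) is at most $\max_i\|\xi-a_i\|^2\le12(p+1)$. Moreover $y_i(x)\ge\sqrt{T/(2m)}=5\sqrt{p+1}$. This proves (E2).

It remains to construct the links. Put $\kappa_i=\phi_i(0)\phi_i(m-1)$, so that $|\kappa_i|=\sqrt2\sin\theta_i/m\ge m^{-2}$. With $a_{i,0}=a_{i,q+1}=0$, we want symmetric tridiagonal matrices $D_1,\dots,D_q$ such that

$$\phi_i^\top D_j\phi_i=-\kappa_i\,\frac{a_{i,j-1}+a_{i,j+1}}{a_{ij}}\qquad\text{for all }i,j. \tag{4}$$

As functions of $i$, the products $m\phi_i(k)\phi_i(k')$ with $|k-k'|\le1$ are

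$$1,\qquad\sqrt2\cos\theta_i,\qquad1+\cos2k\theta_i,\qquad\cos\theta_i+\cos(2k+1)\theta_i\qquad(k\ge1).$$

Each vector $(\cos k\theta_i)_i$ with $0\le k<m$ is therefore a combination of at most two of them, with bounded coefficients. These $m$ vectors are orthogonal and have norm at least $\sqrt{m/2}$. Hence (4) has a solution with entries of absolute value $N^{O(1)}$.

Let $A_1'$ have the diagonal blocks $D_j$, and entries 1 between the last index of each block and the first index of the next. This matrix is tridiagonal. The $i$-th eigenspace of $A_0$ has the basis $(e_j\otimes\phi_i)_j$. In this basis, the compression of $A_1'$ to the eigenspace is the tridiagonal matrix $K_i$ with off-diagonal entries $\kappa_i$ and diagonal entries (4). Hence $K_ia_i=0$, and for $w=(a_{ij}f_j)_j$ we have

$$w^\top K_iw=-\kappa_i\sum_{j<q}a_{ij}a_{i,j+1}(f_j-f_{j+1})^2.$$

If $w$ is a unit vector orthogonal to $a_i$, then $f$ changes sign and $\max_j|f_j|\ge1/(2\sqrt q)$. The Cauchy–Schwarz inequality gives $\|K_iw\|\ge|w^\top K_iw|\ge|\kappa_i|/(4q^2)$.

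Let $A_1$ be $A_1'$ divided by a polynomial upper bound on its norm. Then Lemma 3 applies to every $u_i$, with a common $g$ satisfying $1/g=N^{O(1)}$. So (E1) holds for $\eta=\zeta g^2/(20\sqrt n)$, $A=A_0+\eta A_1$ and $\sigma=\eta^2$. ∎

**Corollary 1** *For every fixed $\Gamma$ and both variants, Problem (1) with tridiagonal $\Sigma$ is strongly NP-hard for the unconstrained, shortest path, spanning tree, assignment and minimum $s$-$t$ cut problems.*

*Proof* The unconstrained case follows from Lemma 2 and Proposition 2. For the other problems, represent each variable by one edge of a gadget that has two feasible states. Use a chain of pairs of parallel edges for paths and trees, disjoint 4-cycles for assignments, and internally disjoint $s$-$t$ paths of length two for cuts.

The at most $3n$ additional edges are uncorrelated, have nominal cost zero, and receive distinct integer diagonal entries just above $3nB^2$. They change $h$ by at most $1/B$, so the two cases in Lemma 2 remain separated after $B$ is enlarged polynomially. All feasible solutions have the same cardinality, so a common shift makes all costs nonnegative. ∎

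### 3.2 Spiders

For spiders and stars, the interaction passes through one central vertex. The next lemma describes its effect.

**Lemma 4** *Let $A_0$ be a symmetric matrix whose set $S$ of eigenvalues consists of positive integers. Choose a unit eigenvector $g^\alpha$ for each $\alpha\in S$. Let $b=\sum_\alpha g^\alpha$ and $0<\eta\le1/(10|S|)$, and put*

$$A=\begin{pmatrix}0&\eta b^\top\\ \eta b&A_0\end{pmatrix},$$

*where the new coordinate has index 0. Then $A$ has orthonormal eigenvectors $u^\alpha=U_{\alpha0}e_0+\sum_{\beta\in S}U_{\alpha\beta}g^\beta$, $\alpha\in S$. The eigenvalue of $u^\alpha$ is simple and has distance at least $\eta^2/(2\alpha)$ from all others. The coefficients depend only on $S$ and $\eta$, and with absolute constants,*

$$\|u^\alpha-g^\alpha\|=O(\eta),\qquad U_{\alpha\alpha}=1+O(\eta^2),\qquad U_{\alpha\beta}=\frac{\eta^2}{\alpha(\alpha-\beta)}+O(\eta^3)\quad(\beta\in S\setminus\{\alpha\}). \tag{5}$$

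*Proof* We have $Ae_0=\eta\sum_\alpha g^\alpha$ and $Ag^\alpha=\alpha g^\alpha+\eta e_0$. So $e_0$ and the $g^\alpha$ span an invariant subspace, and the matrix of $A$ on it depends only on $S$ and $\eta$. On the orthogonal complement all eigenvalues lie in $S$.

On the subspace, Weyl's inequality gives one eigenvalue within $1/10$ of each element of $S\cup\{0\}$. Let $\lambda$ be the one near $\alpha$. Its eigenvector equations are

$$(\lambda-\beta)U_{\alpha\beta}=\eta U_{\alpha0}\quad(\beta\in S),\qquad\lambda U_{\alpha0}=\eta\sum_{\beta\in S}U_{\alpha\beta}.$$

They force $\lambda\notin S$ and $U_{\alpha0}\ne0$, and they give

$$\frac{\eta^2}{\lambda-\alpha}=\lambda-\sum_{\beta\in S\setminus\{\alpha\}}\frac{\eta^2}{\lambda-\beta}.$$

The last sum has absolute value at most $\eta/9$. It follows that $\eta^2/(2\alpha)\le\lambda-\alpha\le2\eta^2/\alpha$, which proves the claim on the distance. Substituting this bound back gives $\lambda-\alpha=\eta^2/\alpha+O(\eta^3)$.

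Finally $U_{\alpha0}=U_{\alpha\alpha}(\lambda-\alpha)/\eta$ and $U_{\alpha\beta}=U_{\alpha\alpha}(\lambda-\alpha)/(\lambda-\beta)$. Normalizing with $U_{\alpha\alpha}>0$ gives (5). ∎

**Proposition 3** *Every formula has an encoding of size $N^{O(1)}$ in which $G(A)$ is a subgraph of a spider.*

*Proof* Introduce a binary unknown $z_{vc}$ for each occurrence of a variable $v$ in a clause $c$, and a binary unknown $\bar z_v$ for each variable. Let $k_v$ be the number of occurrences of $v$. Then $\varphi$ is satisfiable if and only if the system

$$\sum_{v\in c}z_{vc}=1\ \ \text{for all }c,\qquad\sum_{c\ni v}z_{vc}+k_v\bar z_v=k_v\ \ \text{for all }v,\qquad0=0$$

is solvable. Write it as $Wz=t$ with $m\le N+1$ rows.

Let $T$ be a sufficiently large constant multiple of $N^3$, and put $\nu=\sqrt{T+3N^2}$. We define a block diagonal matrix $A_0$ together with eigenvectors $a_i$ for the eigenvalues $i=1,\dots,m$. Entries of $a_i$ that are not specified are zero.

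- If $z_{vc}$ occurs in rows $i$ and $i'$, it receives a $2\times2$ block with eigenvector $(1,1)$ for the eigenvalue $i$ and eigenvector $(1,-1)$ for $i'$. These are also the entries of $a_i$ and $a_{i'}$ in this block. The first coordinate is $z_{vc}$, and the second is fixed to 0.
- If $\bar z_v$ occurs in row $i$, it receives one coordinate with diagonal entry $i$. There $a_i$ equals $k_v$.
- Each row $i$ receives $T$ coordinates with diagonal entry $i$, all fixed to 1. There $a_i$ equals $1-t_i/T$.
- Each row $i$ receives one more coordinate with diagonal entry $i$, fixed to 0. There $a_i$ is chosen so that $\|a_i\|=\nu$. This is possible with an entry of size $O(N)$.

Apply Lemma 4 with $g^i=a_i/\nu$, and fix the central variable to 0. On each $2\times2$ block the vector $b$ equals $(2/\nu,0)$. Hence $G(A)$ is a subgraph of a spider.

Take $u_i=g^i$. On $C$ we have $y_i(x)=(T+(Wz-t)_i)/\nu$, so (E3) holds with $H=T/\nu$ and $\gamma=1/\nu$. Moreover $y_i(x)\ge\sqrt T/2$, while $\|x-\sum_ia_i\|^2=O(N^3)$ with a constant independent of $T$. This gives (E2).

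Let $\eta$ be a sufficiently small constant multiple of $\zeta$. By Lemma 4, each $u_i$ is within $\zeta/2$ of an eigenvector of $A$ whose eigenvalue is separated from the others by at least $\eta^2/(2m)$. Lemma 3 with $A_1=0$ now gives (E1) with $1/\sigma=N^{O(1)}$. ∎

## 4 Stars

In a star $A_0$ is diagonal, so each variable belongs to only one eigenvalue. Different eigenvalues interact only through the terms $\eta^2/(\alpha(\alpha-\beta))$ in (5). Up to scaling, these are the coefficients of Lagrange interpolation. We therefore store an assignment in a polynomial of degree $O(\sqrt N)$ and test the clauses by evaluating it.

**Lemma 5** *From $\varphi$ one can compute in polynomial time*

- *integers $K=O(\sqrt N)$, $s=O(\sqrt N\log N)$ and $m\le2N+1$,*
- *distinct integers $q_1,\dots,q_{m-1}$ with $K<q_i\le N^{O(1)}$,*
- *integer vectors $a_i$ and integers $t_i$ with $\|a_i\|_1+|t_i|\le2^{O(\sqrt N\log N)}$,*

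*with the following property. For $f_1,\dots,f_K\in\{0,\dots,2^s-1\}$, let $F$ be the polynomial of degree less than $K$ with $F(p)=f_p$ for $p=1,\dots,K$. For binary vectors $z^1,\dots,z^{m-1}$ put*

$$\Delta_i=F(q_i)-a_i^\top z^i-t_i.$$

*Then all $\Delta_i$ are integers, and they can be made zero simultaneously if and only if $\varphi$ is satisfiable.*

*Proof* Join two variables if they share a clause. This graph has at most $3N$ edges. Give a private colour to each vertex of degree at least $\sqrt N$, colour the others greedily, and split the colour classes into parts of size at most $\lceil\sqrt N\rceil$. With $K=\lceil9\sqrt N\rceil$, this gives at most $K$ classes of size at most $K$. The variables of any clause lie in different classes.

Assign distinct primes between $K+1$ and $N^{O(1)}$ to the classes, and let $2^s$ be the first power of two above their product. Number the variables within each class. Each variable $v$ then has a prime $\pi_v$ and a number $p_v\le K$. We define its *value* as $f_{p_v}\bmod\pi_v$. By the Chinese remainder theorem, every truth assignment is represented by some $f_1,\dots,f_K$.

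With $\omega(q)=\prod_{p=1}^K(q-p)$, Lagrange's formula for an integer $q>K$ reads

$$F(q)=\sum_{p=1}^K\frac{\omega(q)}{\omega'(p)(q-p)}\,f_p. \tag{6}$$

The coefficients equal $\pm\binom{q-1}{p-1}\binom{q-p-1}{K-p}$, so $F(q)$ is an integer. The polynomial $(K-1)!\,F$ has integer coefficients. Hence $q\equiv p_v\pmod{\pi_v}$ implies $F(q)\equiv f_{p_v}\pmod{\pi_v}$.

For an ordered clause $(u,v,w)$, choose a new integer $q$ with $K<q\le N^{O(1)}$ that is congruent to $p_u,p_v,p_w$ modulo $\pi_u,\pi_v,\pi_w$, respectively. Let $\chi_u$ be the least positive integer that is 1 modulo $\pi_u$ and 0 modulo $\pi_v\pi_w$. Define $\chi_v$ and $\chi_w$ in the same way. We impose the equation

$$F(q)=\chi_uz_1+\chi_vz_2+\chi_w(1-z_1-z_2)+\pi_u\pi_v\pi_wk.$$

Here $z_1,z_2$ are new binary unknowns and $k$ is a new integer unknown. Since $|F(q)|\le2^sKq^K$, we can write $k$ as a constant plus a binary expansion with $O(\sqrt N\log N)$ digits.

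For given $f$, this equation is solvable exactly when $u$ and $v$ have values in $\{0,1\}$ and the value of $w$ is congruent to 1 minus their sum. We also impose the equation for the order $(w,v,u)$, which forces the value of $w$ into $\{0,1\}$. All primes exceed 2, so the two equations together say that exactly one of the three values is 1 and the others are 0. ∎

**Proposition 4** *Every formula has an encoding of size $2^{O(\sqrt N\log N)}$ in which $G(A)$ is a subgraph of a star.*

*Proof* Take the system of Lemma 5 and write each $f_p$ in binary. Choose an integer $Z=2^{O(\sqrt N\log N)}$ that is at least $2^s$, every $q_i\omega(q_i)$, every $\|a_i\|_1+|t_i|$, and $K+m$ plus the total number of binary unknowns. Put $T=(10Z)^4$ and $H=\sqrt T-1$.

The matrix $A_0$ is diagonal with set of eigenvalues $S=\{1,\dots,K,q_1,\dots,q_m\}$, where $q_m$ is specified below. Its coordinates are as follows.

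- The eigenvalue $p\le K$ has one coordinate for each digit of $f_p$.
- The eigenvalue $q_i$ has $T$ coordinates fixed to 1 and, if $i<m$, one coordinate for each entry of $z^i$.
- Every eigenvalue has one spare coordinate fixed to 0.

The central variable is also fixed to 0. This determines $n$ and $C$. Set $q_m=1/\eta=cZ^3n^2$ for a sufficiently large integer constant $c$. The coefficients $U_{\alpha\beta}$ of Lemma 4 are now determined, although the vectors $g^\alpha$ have not yet been chosen.

Put $\epsilon_i=\eta^2/(Zq_i\omega(q_i))$ for $i<m$. For $i=m$, all terms containing $\epsilon_i$ are understood to be zero. Define $H_1,\dots,H_m$ by

$$\sum_{j=1}^mU_{q_iq_j}H_j=H-\epsilon_it_i,\qquad i=1,\dots,m. \tag{7}$$

By (5), the matrix of this system differs from the identity by $O(\eta^2)$ in each entry. So the solution exists and satisfies $|H_j-H|=O(Z\eta^2\sqrt T)\le1/2$.

Let $g^p$ have the entry $2^j/(Z\omega'(p))$ at the digit of $f_p$ of weight $2^j$. Let $g^{q_i}$ have the entries $-\epsilon_ia_i$ at $z^i$, and the entry $H_i/T$ at each of its $T$ coordinates fixed to 1. These entries have squared norm at most 1, because $2^s\le Z$ in the first case and $H_i^2/T+\eta^4\le1$ in the second. Use the spare coordinates to obtain unit vectors. Let $A$ be the matrix of Lemma 4, whose graph is a subgraph of a star, and let $u_i=u^{q_i}$.

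For $x\in C$, equations (5), (6) and (7) give

$$y_i(x)=\sum_{p=1}^KU_{q_ip}\frac{f_p}{Z\omega'(p)}+\sum_{j=1}^mU_{q_iq_j}\big(H_j-\epsilon_ja_j^\top z^j\big)=H+\epsilon_i\Delta_i+O(Z\eta^3).$$

For $i=m$ we used that $U_{q_mp}=O(\eta^3)$.

Set $\gamma=\eta^2/(2Z^2)$, so that $\epsilon_i\ge2\gamma$ for $i<m$. For large $c$ the error term is at most $\zeta=\eta^2/(200Z^2n^2)$. If all $\Delta_i$ vanish, all $y_i(x)$ are within $\zeta$ of $H$. If some $\Delta_i\ne0$, then $|y_i(x)-y_m(x)|\ge2\gamma-2\zeta\ge\gamma$. This proves (E3).

For (E2), the displayed sums also show $y_i(x)=H+O(Z\eta^2)\ge100Z^2-2$. The indicator vector of the $T$ coordinates of $q_i$ fixed to 1 has distance $\sqrt{T-H_i^2}\le18Z$ from $H_ig^{q_i}$. Furthermore $H_i\|g^{q_i}-u_i\|\le1$, and the free coordinates of $x$ have norm at most $\sqrt Z$. Hence $\|x-\sum_iH_iu_i\|\le20Z^2$, which proves (E2).

Finally, the eigenvalue of each $u_i$ is separated from the others by at least $\eta^2/(2q_m)$. Lemma 3 with $A_1=0$ gives (E1) with $1/\sigma=Z^{O(1)}$. The encoding therefore has size $Z^{O(1)}$. ∎

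## 5 Solution Methods

We now give an algorithm that covers both variants and every budget. Let $V$ be the matrix with rows $v_i^\top$, for a given order of the axes and of the variables. Let $V_t^-$ be its submatrix with rows $i>t$ and columns $j\le t$. Let $V_t^+$ be its submatrix with rows $i\le t$ and columns $j>t$. Put $\delta=1/(8B^3)$.

**Lemma 6** *Suppose that every $V_t^-$ and every $V_t^+$ is entrywise within $\delta/(8n)$ of a matrix of rank at most $\rho$, where $\rho\ge1$. Then the unconstrained problem and the knapsack problem can be solved in time $B^{O(\rho)}$.*

*Proof* Compute a rational matrix $\tilde V$ entrywise within $\delta/(8n)$ of $V$. This takes polynomial time, since distinct eigenvalues of a rational matrix can be separated with polynomially many bits.

We build lists $\mathcal A_t\subseteq\tilde V_t^-\{0,1\}^t$, which describe the effect of the first $t$ variables on the later axes. Let $\mathcal A_0=\{0\}$. Given $\mathcal A_{t-1}$, form the candidates $(a_i+\tilde V_{it}\xi)_{i>t}$ for $a\in\mathcal A_{t-1}$ and $\xi\in\{0,1\}$. Let $\mathcal A_t$ be a maximal set of candidates with pairwise $\ell_\infty$-distances greater than $\delta$. Let $\alpha_t(a,\xi)$ be a member of $\mathcal A_t$ within distance $\delta$ of the candidate for $(a,\xi)$.

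In the same way we build lists $\mathcal B_t\subseteq\tilde V_t^+\{0,1\}^{n-t}$ backwards from $\mathcal B_n=\{0\}$. The candidate $(b_i+\tilde V_{it}\xi)_{i<t}$ for $b\in\mathcal B_t$ is represented by $\beta_t(b,\xi)\in\mathcal B_{t-1}$.

The members of any one list are within $\ell_\infty$-distance $\delta/4$ of points in a common subspace of dimension at most $\rho$. These points have $\ell_\infty$-norm at most $2n$ and pairwise distances greater than $\delta/2$. Comparing volumes in the subspace shows that the list has at most $(1+8n/\delta)^\rho=B^{O(\rho)}$ members.

Consider the layered graph with nodes $(t,a,b)$, where $a\in\mathcal A_t$ and $b\in\mathcal B_t$. For all $a\in\mathcal A_{t-1}$, $b\in\mathcal B_t$ and $\xi\in\{0,1\}$ it has an arc

$$\big(t-1,\ a,\ \beta_t(b,\xi)\big)\longrightarrow\big(t,\ \alpha_t(a,\xi),\ b\big)$$

with label $x_t=\xi$. Each $x\in\{0,1\}^n$ labels exactly one path from layer 0 to layer $n$, since it determines the $a$-components forwards and the $b$-components backwards.

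To the displayed arc we attach the number $y_t$ obtained by rounding $a_t+\tilde V_{tt}\xi+b_t$ to the nearest multiple of $\delta$. On the path of $x$, the trimming errors in $a_t$ and $b_t$ add up to at most $(n-1)\delta$. Hence $\|y-Vx\|_\infty\le n\delta$.

Write $h(x)=\psi(Vx)$. By (2), the function $\psi$ is, in the two variants,

$$\psi^d(y)=\min_{\theta\ge0}\sqrt{\Gamma\theta+\sum_t(l_t^2y_t^2-\theta)_+},\qquad\psi^c(y)=\min_{\theta\ge0}\ \Gamma\theta+\sqrt{\sum_tl_t^2(|y_t|-\theta)_+^2}.$$

The first formula uses the dual expression for the sum of the $\Gamma$ largest terms [3]. In both cases $\psi$ is the support function of a set contained in the ball of radius $\sqrt B$ around the origin. Therefore $|\psi(y)-h(x)|\le Bn\delta\le1/(8B)$.

It suffices to consider $\theta\le4B^3$. We restrict $\theta$ to a sufficiently fine grid of mesh $B^{-O(1)}$ and round each summand to this grid. This changes $\psi(y)$ by at most $1/(8B)$. For each $\theta$, extend the nodes by the partial sum of the rounded summands and by the partial knapsack weight. Both take $B^{O(1)}$ values.

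A shortest path computation now gives the least value of $c_0^\top x$ for each final sum and each feasible weight. Evaluate the resulting objective values with error at most $1/(8B)$, and return the best solution over all $\theta$. Its value exceeds the optimum by at most $6/(8B)$. ∎

**Theorem 2** *Suppose that $\Sigma$ is block diagonal and that each block is given as $D+R$, where $D$ is diagonal with entries in $[0,B]\cap B^{-1}\mathbb Z$ and $R$ has rank at most $r$, with $r\ge1$. Then for both variants and every $\Gamma$, the unconstrained problem and the knapsack problem can be solved in time $\exp(O(r\log^3B))$.*

*Proof* Since the eigenvalues are distinct, every axis is supported in one block. Order the axes and the variables block by block. Then only one block contributes to $V_t^-$ and $V_t^+$, so we may assume $\Sigma=D+R$. Order the variables so that the entries of $D$ satisfy $d_1\le\dots\le d_n$, and order the axes so that $\lambda_1<\dots<\lambda_n$.

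No value occurs more than $r+1$ times among the $d_j$. Otherwise the corresponding eigenspace of $D$ would meet $\ker R$ in dimension at least two, and $\Sigma$ would have a multiple eigenvalue. Weyl's inequalities give $d_{i-r}\le\lambda_i\le d_{i+r}$ whenever the indices exist. Consequently

$$\lambda_i\ge d_{t+r+1}\ge d_t+1/B\qquad\text{for }i>t+2r.$$

Leave the first $2r$ rows of $V_t^-$ unchanged. For the other rows, the eigenvector equation gives

$$V_{ij}=\frac{(VR)_{ij}}{a_i+b_j},\qquad a_i=\lambda_i-d_t\in[1/B,B],\qquad b_j=d_t-d_j\ge0.$$

Split these rows into $O(\log B)$ groups according to $2^s\le a_i<2^{s+1}$. Within a group put $z=3\cdot2^{s-1}$, so that $|z-a_i|\le z/3$. Replace $V_{ij}$ by

$$\sum_{k=0}^{p-1}\frac{(z-a_i)^k\,(VR)_{ij}}{(z+b_j)^{k+1}}=V_{ij}\left(1-\Big(\frac{z-a_i}{z+b_j}\Big)^p\right).$$

Since $|V_{ij}|\le1$, the error is at most $3^{-p}$, which is at most $\delta/(8B)$ for some $p=O(\log B)$. Each term of the sum is a submatrix of $VR$ with scaled rows and columns, so it has rank at most $r$. The whole approximation of $V_t^-$ therefore has rank $O(r\log^2B)$.

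The same argument applies to the rows $i\le t-2r$ of $V_t^+$, with $a_i=d_{t+1}-\lambda_i$, $b_j=d_j-d_{t+1}$ and the opposite sign. Lemma 6 completes the proof. ∎

*Proof of Theorem 1* (a) Order the axes and the variables component by component. The ranks of $V_t^-$ and $V_t^+$ are then bounded by the size of the largest component, and Lemma 6 applies.

(b) If a component has a vertex cover of size $k$, the off-diagonal part of its block has rank at most $2k$. So Theorem 2 gives the upper bound. By Lemma 1, the class $\mathcal G$ contains all stars, and hence all stars with additional isolated vertices. Proposition 4 and Lemma 2 reduce $\varphi$ in time $2^{o(N)}$ to an instance with $\log B=O(\sqrt N\log N)$. For this instance $(\log B/\log\log B)^2=O(N)$, which gives the lower bound.

(c) By Lemma 1, the class $\mathcal G$ contains all paths or all spiders, again with additional isolated vertices. Apply Lemma 2 to the encoding of Proposition 2 or Proposition 3. ∎

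*Remark 1* Theorems 1 and 2 also hold if the given matrix is the covariance matrix $\Sigma^{-1}$, with the structure and integrality assumptions imposed on it. It has the same eigenvectors as $\Sigma$, so the algorithm is unchanged. In Lemma 2 one sets $\Sigma^{-1}=I+\tau A'$ and gives the new variables the diagonal entries $4n+j$. In this form, Theorem 2 covers the usual models with $r$ risk factors.

*Remark 2* Part (a) does not extend to shortest paths. It is *NP*-complete to decide whether some $s$-$t$ path uses at most one arc from each of a given family of disjoint pairs [8, GT54]. Give each pair the axes $(1,\pm1)/\sqrt2$ and leave the other arcs uncorrelated. Choose distinct axis lengths close to 1, and set $c_0=0$ and $\Gamma=1$. Then $h^d\le1.1$ for a path that contains no pair, and $h^d\ge1.3$ for every other path.

## 6 Conclusion

A budget on the axes of an ellipsoid changes which correlations can be handled. Without the budget, bounded treewidth suffices for the unconstrained problem and the knapsack problem. With it, already paths and spiders lead to strong *NP*-hardness. The subgraph-closed classes that avoid large paths and spiders are exactly those in which all correlations of a component pass through a bounded number of variables. These classes can be solved in time quasi-polynomial in $B$. Under ETH, they can be solved in time polynomial in $B$ only if the components have bounded size.

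Three questions remain open. In case (b), the exponent of $\log B$ lies between 2 and 3, and we have not determined it. Our lower bounds for the discrete variant do not cover budgets with $n-\Gamma=n^{o(1)}$. Finally, Corollary 1 and Remark 2 give only part of the classification for network problems.
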